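# Spectral redemption is unique: rigidity of the non-backtracking operator at the detectability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-backtracking matrix finds communities in the sparse block model down to the Kesten–Stigum threshold. We ask whether this property characterizes it. Consider any matrix, symmetric or not, that is supported on the edges and the diagonal and whose entries are computed from neighborhoods of bounded radius. Suppose it has a non-degenerate eigenvalue, anywhere in its spectrum, whose eigenvector is correlated with the communities at distance $\varepsilon$ above the threshold. We prove that at the branching vertices, after rescaling rows and columns, its eigenvalue equation is within $O(\sqrt\varepsilon)$ of the Ihara–Bass equation of the non-backtracking matrix. Consequently, a fixed $n\times n$ matrix of this kind can reach the threshold for at most two values of the average degree. Normalizing the non-backtracking matrix by degrees, or allowing any fixed amount of backtracking, destroys its optimality.

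---

Krzakala, Moore, Mossel, Neeman, Sly, Zdeborová and Zhang [1] proposed clustering sparse networks with the non-backtracking matrix $B$, after observing that the classical operators stop working well above the detectability threshold. Bordenave, Lelarge and Massoulié [2] proved that $B$ reaches the threshold. Its eigenvalue equation reduces to $H(z)f=0$, where

$$H(z)=z^2-zA+D-1$$

is the Bethe Hessian [3]. This matrix has since been analyzed in its own right by Stephan and Zhu [4] and by Dong and McKenzie [5]. Matrices built from walks of logarithmic length also succeed [6].

Negative results have concerned one operator at a time, typically by showing that its extreme eigenvectors are localized [7]. They leave open whether $B$ is one solution among many. One can normalize by degrees, trim hubs, or weight each edge by any statistic of its surroundings. Does any other choice work?

We show that it does not, apart from changes of scale. We know of no earlier converse of this kind. The proof needs no information about where the eigenvalue lies in the spectrum.

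Several ingredients have precedents. Passing from eigenvectors to processes on a tree follows Backhausz and Szegedy [8], and we use the mass transport principle [9]. The link between linear estimators and flows of finite energy is due to Evans, Kenyon, Peres and Schulman [10]. Deducing concentration from near-equality in a convexity bound, through the independence of sibling subtrees, is in the spirit of Aizenman, Sims and Warzel [11].

## I. Spectral Methods with Local Entries

Consider a block model with group fractions $n_a$ and edge probabilities $c_{ab}/n$, in which every group has expected degree $c>1$. Let $\varphi$ be a real eigenvector of the stochastic matrix $c_{ab}n_b/c$, normalized by $\sum_a n_a\varphi_a^2=1$, with eigenvalue $\theta$ satisfying $0<|\theta|<1$. The signal is $\sigma_v=\varphi_{g_v}$, where $g_v$ is the group of $v$. For two symmetric groups, $\sigma_v=\pm1$ and $\theta=(c_{\rm in}-c_{\rm out})/(c_{\rm in}+c_{\rm out})$. The distance above the threshold is

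$$\varepsilon=c\theta^2-1 .$$

The giant component converges locally to a labeled Poisson($c$) Galton–Watson tree $T$, conditioned to be infinite. About its labels we use only

$$\mathbb E[\sigma_v\mid T]=0,\qquad \mathbb E[\sigma_u\sigma_v\mid T]=\theta^{d(u,v)} .\tag{1}$$

A *rule of radius* $R\ge1$ assigns to each graph a complex matrix $K$, with $K_{vw}=0$ unless $w=v$ or $w\sim v$. The entry $K_{vw}$ is a function of the unlabeled ball of radius $R$ around $v$, with $w$ marked. We assume no symmetry, sign condition or bound.

We say that $K$ *detects at* $\theta$ if there are labeled graphs on $N\to\infty$ vertices, converging locally to the tree above, and vectors $f$ with $\|f\|^2\le N$, such that:

- $|\langle f,\sigma\rangle|/N$ stays bounded away from zero;
- the empirical distribution of $(Kf)_v-\beta_v$ converges to a point mass at zero, where $\beta_v$ is some function of a bounded unlabeled neighborhood of $v$.

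This is a weak requirement. Suppose that, with non-vanishing probability, a rule $X$ has an eigenvector on the giant component whose correlation with $\sigma$ does not vanish. Choose a subsequence along which local convergence is almost sure, and a realization on which this event occurs infinitely often. The eigenvalues stay bounded, since otherwise $f=Xf/\lambda$ would tend to zero locally. Then $X-\lambda$ detects, with $\beta=0$, for any limit point $\lambda$ of those eigenvalues. Allowing $\beta\neq0$ covers rank-one corrections, such as the one in the modularity matrix.

Finally, $K$ is *non-degenerate* if, almost surely on the event that $T$ is infinite, $K\psi=0$ has no nonzero solution in $\ell^2(T)$. Without such a condition there can be order $n$ approximate null vectors, and some combination of them may correlate with $\sigma$ without yielding an algorithm. For $K=X-\lambda$ with $X$ Hermitian, the condition excludes only the countably many atoms of the limiting eigenvalue distribution.

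## II. The Bethe Hessian Is Forced

The Bethe Hessian $H(c\theta)$ detects above the threshold [2,4], and $c\theta$ tends to $z=\pm\sqrt c$ as $\varepsilon\to0$. Multiplying it on either side by a locally computed diagonal matrix only rescales its null vectors. For instance,

$$(D+c-1)^{-1}A-z^{-1}=-z^{-1}(D+c-1)^{-1}H(z),$$

which is the link with regularized Laplacians noted in [12]. One can also alter entries on short chains and small dangling trees without changing the equations left after eliminating them. A uniqueness theorem must allow for both freedoms.

Call a vertex of a tree a *fork* if at least three of its branches contain a vertex at distance $R$ from it. In a tree of minimum degree three, every vertex is a fork. On a rooted tree we write $|v|$ for the depth of $v$. The function $z^{-|v|}$ solves $H(z)\psi=0$ away from the root, whatever the degrees are. Our main result says that every successful rule has this solution too.

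**Theorem 1.** *Fix $c>1$, $R\ge 1$ and $z=\pm\sqrt c$. Let $K^k$ be non-degenerate rules of radius $R$ such that $K^k$ detects at $\theta_k$, where $\theta_k\to1/z$ and $\varepsilon_k=c\theta_k^2-1>0$. Then there are nonzero numbers $\gamma_k(v)$, defined at forks and depending only on the ball of radius $R$ around $v$, with the following properties as $k\to\infty$.*

*(a) Fix a finite rooted tree of height $n$, and call $v$ interior if $R\le|v|\le n-R$. There are functions $\psi_k$ on this tree with $K^k\psi_k=0$ at all interior vertices, and*

$$\psi_k(v)=\bigl(1+O(\sqrt{\varepsilon_k})\bigr)\,\gamma_k(v)\,z^{-|v|}$$

*at every interior fork that has a descendant at depth $n$.*

*(b) Fix a tree in which $v$ and all its neighbors are forks. For each neighbor $w$,*

$$\frac{K^k_{vw}\,\gamma_k(w)}{K^k_{vv}\,\gamma_k(v)}=-\frac{z}{c+d_v-1}+O(\sqrt{\varepsilon_k}).\tag{2}$$

The main term in (2) is $H(z)_{vw}/H(z)_{vv}$. The rules $K^k$ need not be related to one another, so each may be tuned to its own model. Multiplying (2) by its reverse removes $\gamma_k$ and gives a uniform statement.

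**Corollary 2.** *Fix $c$, $R$, and a tree with an edge $uv$ such that $u$, $v$ and all their neighbors are forks. There are $C,\varepsilon_0>0$ such that every non-degenerate rule of radius $R$ that detects with $0<\varepsilon\le\varepsilon_0$ satisfies*

$$\left|\frac{K_{uv}K_{vu}}{K_{uu}K_{vv}}-\frac{c}{(c+d_u-1)(c+d_v-1)}\right|\le C\sqrt\varepsilon .\tag{3}$$

Indeed, a sequence of counterexamples with $C\to\infty$ and $\varepsilon\to0$ would contradict (2). So a deviation $\delta$ on a single such neighborhood, however rare, costs at least a constant times $\delta^2$ in the threshold, for small $\delta$.

Say that a fixed rule $X$ *reaches the threshold at* $z$ if Theorem 1 applies to $K^k=X-\lambda_k$ for some $\lambda_k\in\mathbb C$ and some $\theta_k$. If it does not, there is an interval of $\varepsilon$ above the threshold in which no non-degenerate eigenvalue of $X$ has an informative eigenvector.

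**Corollary 3.** *A fixed rule reaches the threshold for at most two values of $z$, and hence for at most two average degrees.*

The $2n\times2n$ reduction of $B$ in [1] works for every $c$ without being told $c$. By Corollary 3, no $n\times n$ rule can do the same. We prove Theorem 1 in the next three sections and Corollary 3 in Section VI.

## III. From an Eigenvector to a Flow

For a directed edge $e=(u\to v)$, let $\bar e$ be its reverse, and let $T_e$ be the branch on the side of $v$, rooted at $v$. Write $e\to e'$ if $e'$ continues $e$ without backtracking.

When we root $T$ at a directed edge, it consists of two independent Galton–Watson trees joined by that edge. We denote this expectation by $\mathbb E_e$. The mass transport principle gives

$$\mathbb E_e\sum_{e_0\to e}F(e_0,e)=\mathbb E_e\sum_{e\to e'}F(e,e').\tag{4}$$

All assignments below are measurable and respect isomorphisms.

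For a rooted tree $S$, define

$$\mathcal H(S)=\{\psi\in\ell^2(S):\ (K\psi)_v=0\ \text{ whenever } |v|\ge R\}.$$

This is a closed subspace. We omit the equations near the root so that it depends only on $S$, and not on any larger tree containing $S$ as a branch.

**Lemma 4.** *If $K$ is non-degenerate and detects at $\theta$, there are functions $m_e\in\mathcal H(T_e)$ with $0<\mathbb E_e\|m_e\|^2<\infty$ and*

$$m_e=\theta\sum_{e_0\to e}m_{e_0}\big|_{T_e}.\tag{5}$$

*Proof.* The bound on $\|f\|$ lets us pass to a subsequence along which the graphs, labels and values of $f$ converge jointly. Restore the finite trees, with $f=0$ on them. We obtain a unimodular marked Galton–Watson tree with root $o$ and $\mathbb E|f_o|^2\le1$, in which $Kf=\beta$ whenever $T$ is infinite. By uniform integrability, $\mathbb E f_o\sigma_o\ne0$.

Put $h(v,u)=\mathbb E[f_v\sigma_u\mid T]$. By unimodularity this does not depend on the position of the root. Since $\sigma_u$ is conditionally centered, $Kh(\cdot,u)=0$. For $e=(u\to w)$, define

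$$J_e=h(\cdot,w)-\theta\, h(\cdot,u).$$

By (1), the variables $\sigma_w-\theta\sigma_u$, taken over edges pointing away from $o$, are orthogonal given $T$, each with variance $1-\theta^2$. Bessel's inequality gives

$$\mathbb E\sum_{e\text{ pointing away from }o}|J_e(o)|^2\le1 .$$

Let $m_e$ be the restriction of $J_{\bar e}$ to $T_e$. By mass transport, the left side above equals $c\,\mathbb E_e\|m_e\|^2$. Hence $m_e\in\mathcal H(T_e)$.

Now fix a vertex $u$ and consider

$$k_u=\bigl(1+\theta^2(d_u-1)\bigr)h(\cdot,u)-\theta\sum_{w\sim u}h(\cdot,w).$$

For every edge $e$ pointing into $u$, direct expansion gives

$$k_u=J_e-\theta\sum_{e\to e'}J_{e'}=(1-\theta^2)h(\cdot,u)-\theta\sum_{w\sim u}J_{u\to w}.\tag{6}$$

The middle expression is square-summable on the branch behind $e$. Letting $e$ vary shows that $k_u\in\ell^2(T)$. Since $Kk_u=0$, non-degeneracy gives $k_u=0$ on infinite trees, while on finite trees $h=0$.

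The first equality in (6) is now (5). If $m$ vanished almost surely, the second would give $h(o,o)=0$, contradicting $\mathbb E f_o\sigma_o\neq0$. ∎

## IV. A Self-Similar Solution

The function $m_e$ depends on both sides of $e$, and we control only its second moment. We now use it to construct a solution that depends on one branch alone and has a bounded fourth moment.

Let $S$ be a Poisson($c$) Galton–Watson tree, and let $S_w$ be the subtree below $w$. Given an assignment $x(S)\in\ell^2(S)$, define $Ux(S)$ to be zero at the root and equal to $x(S_w)$ on the subtree of each child $w$. Independence of the subtrees gives

$$\mathbb E\|Ux\|^2=c\,\mathbb E\|x\|^2,\qquad \mathbb E\|Ux\|^4=c\,\mathbb E\|x\|^4+c^2\bigl(\mathbb E\|x\|^2\bigr)^2.\tag{7}$$

**Lemma 5.** *There are $\varepsilon_0,C>0$, depending only on $c$, with the following property. If $K$ is non-degenerate and detects with $0<\varepsilon\le\varepsilon_0$, there is an assignment $x(S)\in\mathcal H(S)$ with*

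$$\mathbb E\|x\|^2=1,\qquad \mathbb E\|x\|^4\le C,\qquad \mathbb E\|x-\theta Ux\|^2\le6\varepsilon .$$

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal H(S)$, and set $\Lambda(x)=\mathbb E_e\langle m_e,x(T_e)\rangle$. By (4), (5) and $m_e\in\mathcal H(T_e)$,

$$\Lambda(x)=\Lambda(\theta Ux)=\Lambda(\theta PUx)\tag{8}$$

whenever $\mathbb E\|x\|^2<\infty$.

We first find a starting point with $\Lambda\ne0$. Since $m\neq0$, there is a test function $\chi_e\in\ell^2(T_e)$ of bounded norm, determined by a ball of some radius $L$ around $e$, with $\mathbb E_e\langle m_e,\chi_e\rang\ne0$. Apply (4) and (5) repeatedly. This replaces $\chi_e$ by $\theta^{L'}\sum\chi_{e'}$, summed over the edges $L'$ steps ahead of $e$. For $L'$ large enough, that sum depends only on $T_e$. Its projection $x^0$ has all moments finite, and $\Lambda(x^0)\ne0$.

Now iterate

$$x^{j+1}=\tfrac12P\bigl(x^j+\theta Ux^j\bigr),$$

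and put $a_j=\mathbb E\|x^j\|^2$ and $b_j=\mathbb E\|x^j\|^4$. By (8), $\Lambda(x^j)$ is constant in $j$, so $\inf_j a_j>0$. The parallelogram law and (7) give

$$a_{j+1}\le\Bigl(1+\frac\varepsilon2\Bigr)a_j-\frac14\,\mathbb E\|x^j-\theta Ux^j\|^2 .\tag{9}$$

Choose $\varepsilon_0\le1$ so small that $\rho=\frac12\bigl(1+(1+\varepsilon_0)^2/c\bigr)$ satisfies $\rho(1+\varepsilon_0)^2<1$. Convexity and (7) give

$$b_{j+1}\le\rho\, b_j+2a_j^2 .\tag{10}$$

The sequence $(1+\varepsilon)^ja_j$ tends to infinity. So there are arbitrarily large $j$ for which its term of index $j+1$ is at least as large as all earlier terms. For such $j$ we have $a_{j+1}\ge a_j/(1+\varepsilon)$, and (9) yields

$$\mathbb E\|x^j-\theta Ux^j\|^2\le6\varepsilon a_j .$$

We also have $a_i\le(1+\varepsilon)^{j+2-i}a_j$ for all $i\le j$. Iterating (10) therefore gives

$$b_j\le\rho^jb_0+2(1+\varepsilon_0)^6a_j^2\sum_{l\ge0}\bigl(\rho(1+\varepsilon_0)^2\bigr)^l .$$

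For large $j$ the first term is at most $a_j^2$. Take $x=x^j/\sqrt{a_j}$. ∎

Return to the sequence in Theorem 1, and let $x_k$ be given by Lemma 5. Let $Z_n$ be the size of generation $n$ of $S$, and let $W=\lim c^{-n}Z_n$. This limit exists in $L^2$ and is almost surely positive when $S$ is infinite [13].

**Lemma 6.** *For each fixed $n$,*

$$\mathbb E\sum_{|w|=n}\bigl\|x_k(S)|_{S_w}-\theta_k^n\,x_k(S_w)\bigr\|^2=O(\varepsilon_k).$$

*Moreover, $\|x_k(S)\|^2\to W$ in $L^1$.*

*Proof.* The triangle inequality and (7) give $\mathbb E\|x_k-\theta_k^nU^nx_k\|^2=O(\varepsilon_k)$, which implies the first claim. It also shows that $\|x_k\|^2$ is within $o(1)$ in $L^1$ of

$$\theta_k^{2n}\sum_{|w|=n}\|x_k(S_w)\|^2 .$$

Given the first $n$ generations, the summands are independent, with mean one and variance at most $C$. Hence

$$\limsup_k\mathbb E\bigl|\|x_k\|^2-W\bigr|\le\sqrt{C}\,c^{-n/2}+\mathbb E|c^{-n}Z_n-W| .$$

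Let $n\to\infty$. ∎

## V. Rigidity

We now prove Theorem 1, dropping the index $k$. Write $Y=O_P(\sqrt\varepsilon)$ if $Y/\sqrt\varepsilon$ is tight along the sequence. Write $Y\approx Y'$ if $Y=(1+O_P(\sqrt\varepsilon))Y'$.

A *graft* is a fixed finite rooted tree with independent Galton–Watson trees attached at some of its leaves. Its law has a bounded density with respect to the Galton–Watson law. So if $S$ is a graft, $\psi=x(S)$, and $w$ is a vertex of the finite part, Lemma 6 gives

$$\bigl\|\psi|_{S_w}-\theta^{|w|}x(S_w)\bigr\|=O_P(\sqrt\varepsilon).\tag{11}$$

On the event that $S_w$ is infinite, Lemma 6 also shows that both vectors in (11) have norms bounded away from zero in probability.

Fix the ball $\mathfrak b$ of radius $R$ around a fork $u$. Let $T^{\mathfrak b}$ be the graft obtained by attaching trees at all vertices at distance $R$ from $u$. Let $e_i=(u\to v_i)$ be the edges leaving $u$. Their branches $T_i$ are independent. Call $i$ *open* if $T_i$ reaches distance $R$ from $u$. At least three indices are open.

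For a vertex $y$ at distance $R$ from $u$, let $S^y$ be $T^{\mathfrak b}$ with the tree attached at $y$ removed, re-rooted at $y$. It is a graft in which $u$ has depth $R$.

For an edge $e=(u\to v)$, let $\mathrm{Sol}(e)$ be the space of square-summable functions on $T_e\cup\{u\}$ that satisfy $K\psi=0$ at every vertex of $T_e$. Given $\mathfrak b$, the space $\mathrm{Sol}(e_i)$ depends only on $T_i$, while $\mathrm{Sol}(\bar e_i)$ depends only on the other branches.

**Step 1: for large $k$ and open $i$, $\dim\mathrm{Sol}(e_i)\le1$ almost surely.**

Choose $y$ in $T_i$. The function $x(S^y)$ restricts to an element of $\mathrm{Sol}(\bar e_i)$. By (11), applied in another open branch, for large $k$ there is positive probability that this element is nonzero and $T^{\mathfrak b}\setminus T_i$ is infinite. The event that $\mathrm{Sol}(\bar e_i)\neq0$ and $T^{\mathfrak b}\setminus T_i$ is infinite is independent of $T_i$. If the claim failed, it would therefore occur together with $\dim\mathrm{Sol}(e_i)\ge2$ with positive probability.

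Consider then the map $\psi\mapsto(\psi(u),\psi(v_i))$ from $\mathrm{Sol}(e_i)$ to $\mathbb C^2$. If it has a kernel, a nonzero element of that kernel extends by zero to a null vector of $K$. Otherwise it is onto, and a nonzero element of $\mathrm{Sol}(\bar e_i)$ extends across $T_i$ to a null vector. Both alternatives contradict non-degeneracy.

**Step 2: one branch determines the value at $u$.**

Suppose $\mathrm{Sol}(e_i)$ is spanned by a function $\phi$ that is not identically zero on $T_i$. Project $\theta\,x(T_i)$ orthogonally onto the line spanned by $\phi|_{T_i}$, write the result as $a'\phi|_{T_i}$, and define $\Gamma_i=a'\phi(u)$. In all other cases put $\Gamma_i=0$. Given $\mathfrak b$, this number depends only on $T_i$.

Let $S$ be any graft in which a vertex $u$ of depth at least $R$ has the fixed ball $\mathfrak b$, and let $e_i$ be an open edge pointing away from the root. Put $\psi=x(S)$. We claim that, on the event that $T_i$ is infinite,

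$$\psi(u)\approx\theta^{|u|}\,\Gamma_i .\tag{12}$$

Indeed, $\psi$ restricts to an element of $\mathrm{Sol}(e_i)$ whose norm on $T_i$ is bounded away from zero in probability. By Step 1 it equals $a\phi$ for some scalar $a$. Projecting (11) onto the line of $\phi|_{T_i}$ gives $a\approx\theta^{|u|}a'$. Multiplying by $\phi(u)$ gives (12).

**Step 3: that value is essentially deterministic.**

Condition all open branches of $T^{\mathfrak b}$ to be infinite; they remain independent. For distinct open $i$ and $j$, choose $y$ in a third open branch, and let $\psi=x(S^y)$. With probability tending to one, $\psi$ is nonzero on both $T_i$ and $T_j$.

On that event, $\psi(u)\ne0$ almost surely. Otherwise $\psi\mathbf 1_{T_i}$ and $\psi\mathbf 1_{T_j}$ would each satisfy every equation except possibly the one at $u$. A nontrivial combination of them would then be a null vector.

Applying (12) to both branches now gives $\Gamma_i\approx\Gamma_j$, with both nonzero with probability tending to one.

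Suppose $1$ is an open index. By Fubini's theorem there are a constant $M$ and deterministic numbers $\gamma=\gamma_k(\mathfrak b)\neq0$ such that, for large $k$,

$$|\Gamma_1/\gamma-1|\le M\sqrt\varepsilon$$

with probability at least $1/2$. Every other $\Gamma_j$ is independent of this event, so $\Gamma_j\approx\gamma$. Comparing once more gives $\Gamma_1\approx\gamma$. Thus

$$\Gamma_i\approx\gamma(u)\quad\text{for every open }i.\tag{13}$$

**Step 4: proof of (a).**

Attach Galton–Watson trees at depth $n$ of the given finite tree, and condition them to be infinite. Let $\psi=x(S)$ for the resulting tree $S$. It solves $K\psi=0$ at the interior vertices.

An interior fork $v$ with a descendant at depth $n$ has an infinite open branch below it. The law of that branch has a bounded density with respect to the law used in Step 3. By (12) and (13),

$$\psi(v)\approx\theta^{|v|}\gamma(v).$$

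There are finitely many such $v$, so we may choose a realization on which all the errors are $O(\sqrt\varepsilon)$. Since $\theta=z^{-1}(1+O(\varepsilon))$, this proves (a).

**Step 5: proof of (b).**

Take the ball of radius $R+1$ around $v$, and choose a neighbor $u$ of $v$. Since $u$ is a fork, there is a vertex at distance $R$ from $u$ in a branch not containing $v$. Root the ball there.

The resulting tree has height $2R+2$. The vertices $u$, $v$ and the other neighbors of $v$ have depths $R$, $R+1$ and $R+2$. All are interior forks with descendants at the last level, so (a) applies to them.

For large $k$ we have $K_{vu}\ne0$. Otherwise the indicator of $u$ would lie in $\mathrm{Sol}(u\to v)$. That space also contains the solution from Step 4, which is nonzero on the branch, contradicting Step 1.

Hence the numbers $\alpha_w=K_{vw}\gamma(w)$, for $w=v$ and $w\sim v$, are not all zero. Rescale them to have maximum modulus one. The equation at $v$ becomes

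$$\alpha_v+z\,\alpha_u+z^{-1}\sum_{w\sim v,\ w\ne u}\alpha_w=O(\sqrt\varepsilon).\tag{14}$$

This holds for every choice of $u$, with the same numbers $\alpha_w$. Subtracting two instances gives

$$(z-z^{-1})(\alpha_u-\alpha_{u'})=O(\sqrt\varepsilon).$$

Since $z^2=c\ne1$, all the neighbors share a common value $\alpha$ up to $O(\sqrt\varepsilon)$. Then (14) gives

$$\alpha_v=-\alpha\,\frac{c+d_v-1}{z}+O(\sqrt\varepsilon).$$

The normalization keeps $\alpha$ away from zero, and (2) follows. ∎

## VI. Classical Operators and Variants of $B$

*Proof of Corollary 3.* On the $d$-regular tree, with $d\ge3$, a rule $X$ has a constant diagonal entry $p_d$ and a constant off-diagonal entry $s_d$. The factors $\gamma_k$ cancel in (2). So if $X$ reaches the threshold at $z$, then $s_d\ne0$, and the eigenvalues $\lambda_k$ converge to

$$\lambda=p_d+s_d\Bigl(z+\frac{d-1}{z}\Bigr)\qquad\text{for every }d\ge3 .\tag{15}$$

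Comparing $d=3$ with $d=4$ gives

$$(s_3-s_4)z^2+(p_3-p_4)z+(2s_3-3s_4)=0 .$$

Three distinct roots would force $s_3=s_4$ and $2s_3=3s_4$, hence $s_3=0$, a contradiction. ∎

For the adjacency and modularity matrices, $(p_d,s_d)=(0,1)$. For the Laplacian and the random walk matrix, the pairs are $(d,-1)$ and $(0,1/d)$. In each case the right side of (15) depends on $d$ for every $c>1$, so none of them reaches the threshold. Nor does any rule that deletes vertices above a fixed degree, since then $s_d=0$ for large $d$.

The theorem also applies to operators on directed edges, through the weighted Ihara–Bass reduction [14]. Given an eigenvector $g$, put $f_v=\sum_{w\sim v}g_{v\to w}$. We say that such an operator reaches the threshold if Theorem 1 applies to the resulting equations for $f$.

**Backtracking.** Give non-backtracking steps weight $1$ and backtracking steps a fixed weight $1-\eta$. The eigenvalue equation is $\lambda g_{u\to v}=f_v-\eta\, g_{v\to u}$. Eliminating $g$ gives

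$$(\lambda^2-\eta^2+\eta D-\lambda A)f=0 .$$

On regular trees, (2) requires

$$\frac{\lambda_k^2-\eta^2+\eta d}{\lambda_k}\longrightarrow z+\frac{d-1}{z}\qquad\text{for every }d\ge3 .$$

The coefficient of $d$ gives $\eta\neq0$ and $\lambda_k\to\eta z$. The constant term then gives $\eta=1$. Thus *backtracking must be forbidden completely*.

For $B$ itself, the calculation shows that as the threshold is approached, every non-degenerate eigenvalue with an informative eigenvector converges to the real point $z$. This includes eigenvalues inside the bulk, and it partly explains the observation in [1] that only real eigenvalues were useful.

**Degree normalization.** Give a non-backtracking step through $v$ a weight $a(d_v)$. Put $t_v=a(d_v)/\lambda$, and exclude the countably many $\lambda$ for which $\lambda=0$ or $t_ut_v=1$ for some pair of degrees. Eliminating $g$ gives $Kf=0$ with

$$K_{uv}=-\frac{t_v}{1-t_ut_v},\qquad K_{uu}=1+\sum_{v\sim u}\frac{t_ut_v}{1-t_ut_v}.$$

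Suppose this operator reaches the threshold. On the $d$-regular tree, (2) shows that every limit point $t(d)$ of $a(d)/\lambda_k$ is either $1/z$ or $z/(d-1)$. Pass to a subsequence along which all these limits exist. Fix a degree $\Delta>c+1$. Then $|t(\Delta)t(d)|<1$ for all $d\ge3$.

Take an edge $uv$ in a tree where every degree is $\Delta$, except that one other neighbor of $v$ has degree $d$. Among the four entries in (3), only $K_{vv}$ depends on $d$. The limit of the ratio is nonzero and independent of $d$, so $t(d)=t(\Delta)$.

Thus *$a(d)$ must be constant for $d\ge3$*. In particular, Newman's flow matrix [15], with $a(d)=1/(d-1)$, does not reach the threshold for any $c>1$.

## VII. Conclusion

Near the threshold, an informative eigenvector forces its operator to have solutions that decay by the same factor $\pm c^{-1/2}$ along every path, regardless of the degrees encountered. At the forks, the only equation with this property is the Ihara–Bass equation, up to scaling.

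The result concerns linear correlation with a normalized eigenvector at a non-degenerate eigenvalue. It does not address nonlinear post-processing of localized eigenvectors, and its constants are not explicit.

Sections III and IV apply unchanged to operators that couple vertices at any bounded distance. Only Section V uses the restriction to nearest neighbors. We do not know the corresponding classification at longer range. A natural guess is that every such operator that reaches the threshold contains the non-backtracking matrix as a factor.
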